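\documentclass{article}
\usepackage{amsmath,amssymb}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\setO}{\mathcal{O}}
\newcommand{\setS}{\mathcal{S}}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\inte}{int}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\par\noindent{\bf Proof.}}{\hfill$\blacksquare$\par\medskip}

\begin{document}

\title{Which graphs can trap high-frequency Lienard oscillators away
from synchronization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Identical Lienard oscillators, coupled by nonlinear dampers over a
connected directed graph, are known to practically synchronize at high
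frequency when their initial phases lie in an open semicircle. We
determine the graphs on which this condition can be replaced by
finitely many arbitrarily small disturbances, whatever the dampers.
They are exactly the graphs in which every strongly connected
component is a two-way path that is driven from outside through at
most one node, an end of the path. On every other connected graph some
odd polynomial dampers keep an open set of solutions away from
synchronization at all large frequencies. This happens even on trees:
with two nonmonotone dampers, the average array of a four-node star
has a stable nonsynchronous equilibrium. This answers a question of
Tuna. We also show that, on the complete graph with identical
increasing dampers, the basin of synchronization of the average array
can be made to exceed the semicircle region by an arbitrarily small
probability.
\end{abstract}

\section{Introduction}

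Many synchronization theorems for oscillators assume that the initial
phases lie in an open semicircle. For phase models much is known about
what happens otherwise. Rings can carry stable twisted states
\cite{wiley06}, directed cycles can carry stable rotating ones
\cite{sarlette09,sidorenko26}, and sinusoidally coupled oscillators on
an undirected tree or on the complete graph synchronize from almost
all initial conditions \cite[Prop.~4.2]{sarlette09}. For oscillators
with varying amplitudes, recent work on Stuart--Landau networks studies
twisted states \cite{duteil26} and gives sufficient conditions for
complete synchronization \cite{chen26,duteil26}.

This paper is about the array of Lienard oscillators studied by Tuna
\cite{tuna10}. There each edge of a directed graph carries its own
nonlinear damper, which is required to have the right sign but need
not be monotone. Tuna proves that the average array synchronizes from
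any open semicircle, and that the original array does so approximately
at high frequency. He points out that unstable nonsynchronous
equilibria are harmless, because a small disturbance frees the array
from them. He then asks whether a stable one can exist, and reports
that simulations with van der Pol oscillators found none
\cite[Remark~4]{tuna10}.

Twisted states suggest that the answer is yes on a ring. We ask the
question for every connected graph, and for stable compact sets of any
kind. The answer turns out not to depend on the damping function of
the oscillators. Call a connected graph a {\em chain cascade} if each
of its strongly connected components is a two-way path that is driven
from outside through at most one node, an end of the path. On a chain
cascade, for all admissible dampers, every solution of the average
array can be sent to synchronization by finitely many arbitrarily small
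kicks (Theorem~\ref{thm:cascade}). On every other connected graph there
are odd polynomial dampers for which the average array has a trapping
set away from synchronization (Theorem~\ref{thm:trap}). Both statements
pass to the original array at high frequency
(Theorem~\ref{thm:lienard}). We know of no earlier classification of
this kind for oscillators with amplitude dynamics.

Among graphs with two-way edges, then, the safe ones are the paths,
whereas the sinusoidal phase model would suggest that all trees are
safe. The reason is a stable equilibrium on a star with four nodes
(Theorem~\ref{thm:star}). Its hub has zero amplitude, so it lies
outside the range of phase reduction, and two of its dampers are
nonmonotone. We also show that the semicircle region is essentially the
largest basin that can be guaranteed. For $m$ oscillators with
independent isotropic initial states, coupled all-to-all by identical
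increasing dampers, the probability that the average array synchronizes
can be arbitrarily close to $m2^{1-m}$. That number is the probability
of starting in a semicircle (Theorem~\ref{thm:basin}).

The argument has three steps. First we count sign changes along a chain
and deduce that its states approach a line through the origin, where a
small kick puts them in a semicircle (Section~\ref{sec:cascade}). Sign
counting in tridiagonal systems goes back to Schwarz \cite{schwarz70}
and Smillie \cite{smillie84}. Next we build trapping sets for three
patterns, one of which occurs in each connected graph that is not a
chain cascade (Section~\ref{sec:other}). Last, we return to the
original array by averaging (Section~\ref{sec:sync}).

\section{Preliminaries}\label{sec:pre}

We write $|\cdot|$ for the Euclidean norm, $|x|_{\mathcal A}$ for the
distance from $x$ to a set $\mathcal A$, and $\co$ and $\inte$ for
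convex hull and interior. The standard basis of $\Real^2$ is $e_1,e_2$.

Graphs are finite and directed. An edge is written $i\to j$; it will
mean that oscillator $i$ is driven by oscillator $j$. We write
$i\leftrightarrow j$ if both $i\to j$ and $j\to i$ are edges. As in
\cite{tuna10}, a graph is {\em connected} if some node can be reached
from all others along directed paths. A {\em component} of a graph is a
strongly connected component. An {\em exit} of a component is an edge
that starts in it and ends outside it. In a connected graph exactly one
component has no exit.

\begin{definition}
A connected graph is a {\em chain cascade} if the nodes of each
component can be listed as $i_1,\ldots,i_n$, $n\geq1$, so that the edges
inside the component are exactly
$i_1\leftrightarrow i_2\leftrightarrow\cdots\leftrightarrow i_n$ and
every exit of the component starts at $i_n$.
\end{definition}

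For example, every connected graph without directed cycles is a chain
cascade. A connected graph all of whose edges are two-way is a chain
cascade if and only if it is a path.

\begin{lemma}\label{lem:graph}
A connected graph that is not a chain cascade contains one of the
following.
\begin{itemize}
\item[\bf (O1)] A directed cycle through at least three nodes.
\item[\bf (O2)] Four distinct nodes, say $1,2,3,4$, with
$1\leftrightarrow3\leftrightarrow2$ and $3\to4$.
\item[\bf (O3)] A component that is a path
$i_1\leftrightarrow\cdots\leftrightarrow i_n$, $n\geq2$, and has exits
at both $i_1$ and $i_n$.
\end{itemize}
\end{lemma}

\begin{proof}
Suppose (O1) and (O2) are absent. Each edge inside a component lies on
a directed cycle, which must have length two. So all such edges are
two-way and, again by the absence of (O1), they form a tree. By the
absence of (O2), no node of this tree has three neighbors in it, and no
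node with two neighbors has an exit. Thus each component is a path with
exits only at its ends. Since the graph is not a chain cascade, (O3)
occurs.
\end{proof}

Consider a locally Lipschitz system $\dot\eta=g(\eta)$ with flow
$\phi_t$. A compact set is {\em stable} if each of its neighborhoods
contains, for all $t\geq0$, the solutions that start close enough to
the set. A nonempty compact set $\T$ is {\em trapping} if
$\phi_t(\T)\subset\inte\T$ for all $t>0$. It is {\em robustly trapping},
with margin $\delta>0$, if every $C^1$ curve that starts in $\T$ and
satisfies $|\dot\eta-g(\eta)|\leq\delta$ for all $t\geq0$ lies in
$\inte\T$ for all $t>0$. We use two standard facts.
\begin{itemize}
\item[\bf (T1)] Let $\setO$ be open, let $V_l$ be finitely many $C^1$
functions on $\setO$, and suppose that
$\T=\{\eta\in\setO:V_l(\eta)\leq c_l\ \mbox{for all}\ l\}$ is nonempty
and compact. If, for each $l$, $\langle\nabla V_l,g\rangle<0$ at all
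points of $\T$ where $V_l=c_l$, then $\T$ is robustly trapping.
\item[\bf (T2)] A trapping set $\T$ contains a nonempty compact
asymptotically stable set, namely $\bigcap_{t\geq0}\phi_t(\T)$.
Conversely, a nonempty compact asymptotically stable set has
arbitrarily small trapping neighborhoods.
\end{itemize}
Fact (T1) holds because, by compactness, the strict inequalities survive
a small change of $g$. The neighborhoods in (T2) are sublevel sets of a
converse Lyapunov function; see \cite[Ch.~V]{bhatia70}.

\section{Problem statement}\label{sec:ps}

We consider the array
\begin{equation}\label{eqn:array}
\begin{aligned}
\dot q_i&=\omega p_i\,,\\
\dot p_i&=-\omega q_i-f(q_i)p_i+\sum_{j\neq i}\gamma_{ij}(p_j-p_i)\,,
\qquad i=1,\ldots,m\,,
\end{aligned}
\end{equation}
with states $\xi_i=(q_i,p_i)$, under the assumptions of \cite{tuna10}.
The function $f$ is even and locally Lipschitz. For some $s_0>0$ its
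primitive $F(s)=\int_0^sf$ is negative on $(0,s_0)$ and is positive,
nondecreasing, and unbounded on $(s_0,\infty)$. One such $f$ is fixed
throughout. Each $\gamma_{ij}$ is locally Lipschitz, with
$\gamma_{ij}(0)=0$ and $s\gamma_{ij}(s)\geq0$. It is either identically
zero, or $|\gamma_{ij}(s)|$ is bounded below by a continuous, strictly
increasing function of $|s|$ that vanishes at zero. Such a family
$\{\gamma_{ij}\}$ is an {\em interconnection}. Its graph has the edge
$i\to j$ exactly when $\gamma_{ij}$ is not identically zero.

Let $x_i(t)$ be $\xi_i(t)$ rotated counterclockwise by the angle
$\omega t$. Then \eqref{eqn:array} takes the form
\begin{equation}\label{eqn:rot}
\dot x=g(x,\omega t)\,,
\end{equation}
where $g$ is locally Lipschitz and $2\pi$-periodic in its second
argument. By \cite[Lemmas~1 and~2]{tuna10} the {\em average array}
$\dot\eta=\bar g(\eta)$ is
\begin{equation}\label{eqn:avg}
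\dot\eta_i=-\kappa(|\eta_i|)\frac{\eta_i}{|\eta_i|}
+\sum_{j\neq i}\rho_{ij}(|\eta_j-\eta_i|)
\frac{\eta_j-\eta_i}{|\eta_j-\eta_i|}\,,\qquad\eta_i\in\Real^2\,.
\end{equation}
Here a term with zero denominator is zero, and
\begin{equation}\label{eqn:kapparho}
\begin{aligned}
\kappa(s)&=\frac2\pi\int_0^{\pi/2}F(s\sin\varphi)\sin\varphi\,d\varphi\,,\\
\rho_{ij}(s)&=\frac1{2\pi}\int_0^{2\pi}
\gamma_{ij}(s\sin\varphi)\sin\varphi\,d\varphi\,.
\end{aligned}
\end{equation}
(We have integrated Tuna's formula for $\kappa$ by parts.) We call
$\rho_{ij}$ the {\em average} of $\gamma_{ij}$. It is locally Lipschitz
and vanishes at zero. The function $\kappa$ is $C^1$, with $\kappa(0)=0$
and $\kappa'(0)=f(0)/2$. From \cite[Claims~1 and~2]{tuna10} we have:
\begin{itemize}
\item[\bf (A1)] There is $\rho>0$ such that $\kappa<0$ on $(0,\rho)$ and
$\kappa>0$ on $(\rho,\infty)$. If $i\to j$, then $\rho_{ij}(s)>0$ for
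all $s>0$.
\end{itemize}
For $r>\rho$ the set $\B_r:=\{\eta:\max_i|\eta_i|\leq r\}$ is trapping
for \eqref{eqn:avg}. This follows from (A1) and (T1), since
$\eta_i^T(\eta_j-\eta_i)\leq0$ when $|\eta_j|\leq|\eta_i|$. In particular
all solutions of \eqref{eqn:avg} are bounded for $t\geq0$. Define
\begin{align*}
\R&:=\{\eta:\eta_1=\cdots=\eta_m,\ |\eta_1|=\rho\}\,,\\
\setS&:=\{\eta:0\notin\co\{\eta_1,\ldots,\eta_m\}\}\,,\\
\E&:=\{\eta:0\in\inte\co\{\eta_1,\ldots,\eta_m\}\}\,.
\end{align*}
The states in $\setS$ are those whose phases lie in an open semicircle,
and the states in $\E$ encircle the origin. The sets $\setS$ and $\E$
are open and disjoint, and $\R\subset\setS$. For an interconnection with
connected graph, \cite[Theorems~2, 4, and~5]{tuna10} give:
\begin{itemize}
\item[\bf (A2)] The set $\R$ is asymptotically stable for
\eqref{eqn:avg}, and every solution starting in $\setS$ converges to a
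point of $\R$.
\item[\bf (A3)] Let $\D\subset\Real^2\setminus\{0\}$ be compact and
convex and let $\delta>0$. For all large $\omega$, every solution of
\eqref{eqn:array} starting in $\D^m$ satisfies $|\xi(t)|_\R\leq\delta$
for all large $t$.
\end{itemize}

We model a small disturbance by an {\em $\varepsilon$-kick}: at some
instant, one and the same vector of length at most $\varepsilon$ is added
to the states of all oscillators. A kick therefore changes no
difference between two states. Our question is the following.
\begin{center}
{\em On which graphs can arbitrarily small kicks replace\\
the semicircle condition, for every interconnection?}
\end{center}

\section{Average array on chain cascades}\label{sec:cascade}

We need a form of the variation diminishing property of tridiagonal
systems \cite{schwarz70,smillie84,margaliot19}. The idea is classical.
We include a proof because our off-diagonal coefficients may vanish.

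\begin{lemma}\label{lem:sign}
Let $v$ solve $\dot v=A(t)v$ in $\Real^N$, where $A$ is bounded,
measurable, and tridiagonal with nonnegative off-diagonal entries. If
$t_0<\cdots<t_k$ and the numbers $v_1(t_0),\ldots,v_1(t_k)$ are nonzero
and alternate in sign, then $k\leq N-1$.
\end{lemma}

\begin{proof}
Count the sign changes of a finite list after deleting its zeros. This
count does not increase if we delete an entry, duplicate an entry in
place, or multiply an entry by a positive number. Nor does it increase
if we add to an entry a nonnegative multiple of an adjacent entry.
Indeed, inserting the new value between the two entries leaves the
count unchanged, and then the old entry is deleted.

Take a partition of $[t_0,t_k]$ that includes all the $t_l$. For a cell
of length $h$ let $M$ be the integral of $A$ over the cell, and let
$E_{ij}$ be the matrix units. The transition matrix over the cell is
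$I+M+O(h^2)$. So is the product, in any fixed order, of the matrices
$I+M_{ij}E_{ij}$ with $|i-j|\leq1$. Applying these products in turn to
$v(t_0)$ therefore gives approximations $\tilde v(t_l)$ that converge to
$v(t_l)$ as the mesh tends to zero. For small mesh each factor acts by
one of the operations above.

Start with the list $v_1(t_0),\ldots,v_N(t_0)$ and let the factors act
on the last $N$ entries of the list. At each time $t_l$ duplicate the
first of those $N$ entries. The final list begins with
$\tilde v_1(t_0),\ldots,\tilde v_1(t_k)$ and has at most $N-1$ sign
changes. For small mesh these first $k+1$ entries alternate in sign.
\end{proof}

\begin{theorem}\label{thm:cascade}
Consider system~\eqref{eqn:avg} with any interconnection whose graph is
a chain cascade with $\ell$ components.
\begin{itemize}
\item[(a)] For every initial state and every $\varepsilon>0$, there are
$\ell$ $\varepsilon$-kicks after which the solution converges to a point
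of $\R$.
\item[(b)] Every nonempty compact stable set meets $\R$. In particular,
there is no stable equilibrium outside $\R$.
\end{itemize}
\end{theorem}

\begin{proof}
Part (a). Order the components as $C_1,\ldots,C_\ell$ so that every exit
of $C_l$ ends in an earlier component, and put
$U_l:=C_1\cup\cdots\cup C_l$ and $U_0:=\emptyset$. No edge leaves $U_l$.
Hence the oscillators in $U_l$ form an array of their own, and its graph
is connected. We show by induction that $l$ kicks can make all states in
$U_l$ converge to a common point of norm $\rho$.

Suppose that $l-1$ kicks have been applied and, if $l>1$, that the
states in $U_{l-1}$ converge to $\zeta$ with $|\zeta|=\rho$. Label the
nodes of $C_l$ as $1\leftrightarrow\cdots\leftrightarrow n$, with all
exits at $n$. For any $e\in\Real^2$ the projections $v_i=e^T\eta_i$
satisfy
\begin{equation}\label{eqn:proj}
\dot v_i=-\lambda_iv_i+\sum_{j:\,i\to j}a_{ij}(v_j-v_i)\,,
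\end{equation}
where $\lambda_i=\kappa(|\eta_i|)/|\eta_i|$ and
$a_{ij}=\rho_{ij}(|\eta_j-\eta_i|)/|\eta_j-\eta_i|$, each taken to be
zero when its denominator is. These coefficients are bounded measurable
functions of time. Moreover $a_{ij}\geq0$, and on an edge $a_{ij}>0$
whenever $\eta_i\neq\eta_j$.

We claim that the limit points of $\eta_1(t)$ lie on one line through
the origin. Suppose instead that two of them, $w$ and $w'$, are linearly
independent. The vectors $e$ with $e^Tw>0>e^Tw'$ form a nonempty open
set. Choose such an $e$, with $e^T\zeta\neq0$ if $l>1$. Then $v_1$ takes
both signs at arbitrarily large times. If $l=1$, this contradicts
Lemma~\ref{lem:sign} applied to $(v_1,\ldots,v_n)$. If $l>1$, let
$\varsigma=\pm1$ be the sign of $e^T\zeta$. For large $t$ the input that
node $n$ receives through its exits is
\[
\sum_{j\in U_{l-1}}a_{nj}v_j
=\Big(\sum_{j\in U_{l-1}}a_{nj}|v_j|\Big)\varsigma\,.
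\]
So $(v_1,\ldots,v_n,\varsigma)$ eventually solves a system as in
Lemma~\ref{lem:sign}, whose last row is zero. This is again a
contradiction, and the claim is proved.

Let $\nu$ be a unit normal to that line. Let $\Lambda$ be the set of
limit points of $\eta(t)$; it is nonempty, compact, and invariant. Take
any solution in $\Lambda$ and consider \eqref{eqn:proj} along it with
$e=\nu$. By the claim, $v_1\equiv0$. If $v_1,\ldots,v_i$ vanish
identically and $i<n$, then the $i$th equation reads
$a_{i,i+1}v_{i+1}=0$. At a time when $v_{i+1}\neq0$ we would have
$\eta_{i+1}\neq\eta_i$ and thus $a_{i,i+1}>0$. Hence $v_{i+1}\equiv0$. It
follows that $v_1,\ldots,v_n$ all vanish. If $l>1$, the $n$th equation
now reads $\big(\sum_{j\in U_{l-1}}a_{nj}\big)\nu^T\zeta=0$. Since $C_l$
has an exit, the same reasoning gives $\nu^T\zeta=0$.

Along the solution we started with, therefore, $\nu^T\eta_i(t)\to0$ for
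all $i\in U_l$. Wait until $|\nu^T\eta_i|<\varepsilon$ for all $i\in U_l$
and kick by the vector $\varepsilon\nu$. Afterwards $\nu^T\eta_i>0$ for
all $i\in U_l$, so the convex hull of these states misses the origin.
Applying (A2) to the array on $U_l$ completes the induction.

Part (b). Suppose a nonempty compact stable set $\mathcal K$ misses
$\R$, and let $\mathcal K_\ell$ be a compact neighborhood of it that also
misses $\R$. By stability we can choose successively compact
neighborhoods $\mathcal K_{\ell-1},\ldots,\mathcal K_0$ of $\mathcal K$,
and then $\varepsilon>0$, so that solutions starting within distance
$\sqrt m\,\varepsilon$ of $\mathcal K_{l-1}$ stay in $\mathcal K_l$. A
solution that starts in $\mathcal K$ and receives $\ell$
$\varepsilon$-kicks then never leaves $\mathcal K_\ell$. This contradicts
part (a).
\end{proof}

\section{Average array on other graphs}\label{sec:other}

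We begin with the star (O2). It calls for a damper whose average is
positive, as it must be, but decreases steeply at a prescribed point.

\begin{lemma}\label{lem:steep}
Given $r,a,M>0$, there is an odd polynomial $\gamma$ with
$\inf_{s\neq0}\gamma(s)/s>0$ whose average $Q$ satisfies $Q(r)=ar$ and
$Q'(r)<-M$.
\end{lemma}

\begin{proof}
For odd $k$ let $Q_k$ be the average of $s^k(r^2-s^2)^2$, and put
\[
I_1=\int_0^{\pi/2}\sin^{k+1}\varphi\cos^4\varphi\,d\varphi\,,\qquad
I_2=\int_0^{\pi/2}\sin^{k+3}\varphi\cos^2\varphi\,d\varphi\,.
\]
By \eqref{eqn:kapparho}, $Q_k(r)=\frac2\pi r^{k+4}I_1$ and
$rQ_k'(r)=\frac2\pi r^{k+4}(kI_1-4I_2)$. Integration by parts gives
$(k+2)I_1=3I_2$, so that
\[
\frac{rQ_k'(r)}{Q_k(r)}=-\frac{k+8}3\,.
\]
Choose $k$ so that this ratio is below $-M/a$. For small $\iota>0$ and
any $\alpha>0$, the average $Q$ of
$\gamma(s)=\alpha\big(s^k(r^2-s^2)^2+\iota s\big)$ still has
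$rQ'(r)/Q(r)<-M/a$. Finally choose $\alpha$ so that $Q(r)=ar$.
\end{proof}

\begin{theorem}\label{thm:star}
Consider system~\eqref{eqn:avg} on the graph
$1\leftrightarrow3\leftrightarrow2$, $3\to4$. For some interconnection
consisting of odd polynomials it has a stable equilibrium $\eta^*\in\E$.
The circle of equilibria obtained by rotating $\eta^*$ is asymptotically
stable and has a robustly trapping neighborhood contained in $\E$.
\end{theorem}

\begin{proof}
By (A1) and the mean value theorem there is $r\in(0,\rho)$ with
\[
a:=-\kappa(r)/r>0\,,\qquad\sigma:=\kappa'(r)>0\,.
\]
By Lemma~\ref{lem:steep} choose $\gamma_{13}=\gamma_{23}$ with average
$Q$ such that $Q(r)=ar$ and $Q'(r)=-\sigma-\mu$ for some $\mu>0$. Fix
$b>0$. Let $\gamma_{31}=\gamma_{32}$ be the multiple of $s^n$ whose
average is $P(s)=bs^n/r^{n-1}$; the odd integer $n$ is chosen below. Let
$\gamma_{34}(s)=2\lambda s$, with average $\lambda s$, where
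$\lambda:=\sqrt2\,br/\rho$. Put
\[
\eta_1^*=re_1\,,\qquad\eta_2^*=re_2\,,\qquad\eta_3^*=0\,,\qquad
\eta_4^*=-\frac{\rho}{\sqrt2}(e_1+e_2)\,.
\]
This point lies in $\E$. It is an equilibrium because
$\kappa(r)+Q(r)=0$, $br=\lambda\rho/\sqrt2$, and $\kappa(\rho)=0$.

The righthand side of \eqref{eqn:avg} is $C^1$ for these couplings. We
linearize the first three equations with $\eta_4=\eta_4^*$. At a point
of norm $r$, the derivative of a radial map $v\mapsto\psi(|v|)v/|v|$ acts
as $\psi'(r)$ in the radial direction and as $\psi(r)/r$ in the
tangential direction. At the origin it is $\psi'(0)I$. Let $x,y,u$ be the
$e_1$-components of the deviations of $\eta_1,\eta_2,\eta_3$. Thus $x$ is
radial for oscillator~1 and $y$ is tangential for oscillator~2. With
$K:=f(0)/2+\lambda+b$ we obtain
\begin{align*}
\dot u&=-(f(0)/2+\lambda)u+nb(x-u)+b(y-u)=-(K+nb)u+nbx+by\,,\\
\dot x&=-\sigma x+Q'(r)(u-x)=-(\sigma+\mu)u+\mu x\,,\\
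\dot y&=ay+a(u-y)=au\,.
\end{align*}
The $e_2$-components obey the same equations with oscillators 1 and 2
exchanged. The $6\times6$ Jacobian $J$ therefore has characteristic
polynomial $\chi^2$, where
\begin{equation}\label{eqn:chi}
\chi(s)=s^3+(nb+K-\mu)s^2+(nb\sigma-K\mu-ab)s+ab\mu\,.
\end{equation}
None of $a,b,\sigma,\mu,K$ depends on $n$. For large $n$ all coefficients
of $\chi$ are positive and the product of the two middle ones exceeds
$ab\mu$. Fix such an odd $n$. By the Routh--Hurwitz criterion $J$ is
Hurwitz.

Oscillator 4 is not driven. Its phase is constant and its amplitude
obeys $\dot r_4=-\kappa(r_4)$. For a state with $\eta_4\neq0$, rotate the
whole configuration so that $\eta_4$ points along $\eta_4^*$, and let
$z\in\Real^6$ be the deviation of the first three rotated states from
$(\eta_1^*,\eta_2^*,\eta_3^*)$. Since \eqref{eqn:avg} commutes with
rotations, $\dot z=Jz+o(|z|)+O(|r_4-\rho|)$. Let $W=z^T\Pi z$, where
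$\Pi$ is positive definite and $J^T\Pi+\Pi J=-I$. For small $z$ and some
constant $C$,
\begin{equation}\label{eqn:W}
\dot W\leq-\tfrac12|z|^2+C|z|\,|r_4-\rho|\,.
\end{equation}
For small $c>0$, and then small $d>0$, the set
$\{W\leq c,\ (r_4-\rho)^2\leq d^2\}$ is robustly trapping by
\eqref{eqn:W}, (A1), and (T1). These sets are arbitrarily small
neighborhoods of the circle of equilibria, so the circle is stable and
the small ones lie in $\E$. Inside them $r_4\to\rho$, and then $z\to0$ by
\eqref{eqn:W}. Since the phase of $\eta_4$ is constant, each equilibrium
on the circle is itself stable.
\end{proof}

\begin{remark}
For van der Pol oscillators, $f(q)=q^2-1$, we have $\kappa(s)=s^3/8-s/2$
and $\rho=2$. An explicit choice is
\[
\gamma_{13}(s)=\gamma_{23}(s)=\tfrac34s(s^2-2)^2+\tfrac18s\,,\quad
\gamma_{31}(s)=\gamma_{32}(s)=s^3\,,\quad\gamma_{34}(s)=\tfrac32s\,.
\]
Then $Q(s)=\frac{15}{64}s^5-\frac98s^3+\frac{25}{16}s$ and
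$P(s)=\frac38s^3$. With $r=\sqrt2$ we get $a=\sigma=\mu=\frac14$,
$b=\lambda=\frac34$, and $K=1$. The polynomial \eqref{eqn:chi} is
$s^3+3s^2+\frac18s+\frac3{64}$, which is Hurwitz. If the hub were held
fixed, the amplitudes of oscillators 1 and 2 would be unstable, since
$\mu>0$. It is the response of the hub that stabilizes them, together
with the phases.
\end{remark}

Patterns (O1) and (O3) need only weak increasing couplings. The idea is
to make opposite phases so costly that adjacent oscillators never reach
them. For phase oscillators on a ring, a related conservation of the
winding number is used in \cite{groisman26}. By a {\em ring with a
leader} we mean a cycle of two-way edges from which the two edges
starting at one node, the leader, have been removed. Two nodes are
{\em adjacent} if an edge joins them in either direction. For a given
graph, let $\N$ be the open set of states in which no $\eta_i$ is zero
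and no two adjacent oscillators have opposite phases.

\begin{lemma}\label{lem:weak}
Let the graph be a directed cycle, a ring with a leader, or a complete
graph, with $m\geq3$ nodes. Let $\setO$ be a union of connected
components of the set $\N$, and let $\D\subset\setO$ be nonempty and
compact. There are an odd $k$ and an $\alpha>0$ such that, with
$\gamma_{ij}(s)=\alpha s^k$ on all edges, system~\eqref{eqn:avg} has a
robustly trapping set $\T\subset\setO$ with the following properties.
\begin{itemize}
\item[(a)] $\T$ contains the points of $\D$ at which all amplitudes
equal $\rho$.
\item[(b)] For some $t_1>0$, all solutions starting in $\D$ stay in
$\setO$ on $[0,t_1]$ and are in $\inte\T$ at time $t_1$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $(r_i,\theta_i)$ be polar coordinates of $\eta_i$. Define
\[
w(\varphi):=\frac{(2-2\cos\varphi)^{(k+1)/2}}{k+1}\,,\qquad
V(\theta):=\sum_{\{i,j\}\ {\rm adjacent}}w(\theta_j-\theta_i)\,,
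\]
and $\Phi_i(\theta):=\sum_{j:\,i\to j}w'(\theta_j-\theta_i)$. We first
check that
\begin{equation}\label{eqn:descent}
\nabla V(\theta)\neq0\implies
\langle\nabla V(\theta),\Phi(\theta)\rangle<0\,.
\end{equation}
On the complete graph $\Phi=-\nabla V$. On a ring with a leader,
$\Phi_i=0$ at the leader and $\Phi_i=-\partial_iV$ elsewhere; this gives
\eqref{eqn:descent} because $\sum_i\partial_iV=0$. On the directed cycle
$i\to i+1$, with indices modulo $m$, we have
$\partial_iV=\Phi_{i-1}-\Phi_i$. Hence
$\langle\nabla V,\Phi\rangle=-\frac12\sum_i(\Phi_{i-1}-\Phi_i)^2
=-\frac12|\nabla V|^2$.

There is $c<1$ such that $2-2\cos(\theta_j-\theta_i)\leq4c$ on $\D$ for
all adjacent pairs. So $V\leq m^2c^{(k+1)/2}w(\pi)$ on $\D$. Fix an odd
$k$ for which $\max_\D V<w(\pi)$. By Sard's theorem $V$ has a regular
value $v$ with $\max_\D V<v<w(\pi)$. For $0<d\leq\rho/2$ put
\[
\T:=\{\eta\in\setO:V(\theta)\leq v,\ (r_i-\rho)^2\leq d^2\
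\mbox{for all}\ i\}\,.
\]
Since $v<w(\pi)$, these inequalities define a compact subset of $\N$.
Since $\setO$ is relatively closed in $\N$, the set $\T$ is compact. It
clearly has property (a).

The average of $\alpha s^k$ is $\beta s^k$, with $\beta$ a positive
multiple of $\alpha$. On $\T$, equation \eqref{eqn:avg} gives
\begin{align*}
\dot r_i&=-\kappa(r_i)+O(\beta)\,,\\
\dot\theta_i&=\beta\sum_{j:\,i\to j}|\eta_j-\eta_i|^{k-1}
\frac{r_j}{r_i}\sin(\theta_j-\theta_i)
=\beta\rho^{k-1}\big(\Phi_i(\theta)+O(d)\big)\,,
\end{align*}
with implied constants independent of $\beta$ and $d$. By
\eqref{eqn:descent} and compactness we can fix $d$ so small that
$\dot V<0$ at all points of $\T$ where $V=v$, for every $\beta>0$. By
(A1), for small $\beta$ we also have $(r_i-\rho)\dot r_i<0$ at all points
of $\T$ where $|r_i-\rho|=d$.

For $\beta=0$ the phases are constant and the amplitudes tend to $\rho$,
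uniformly on $\D$. So (b) holds for $\beta=0$, and in particular $\T$ is
nonempty. By continuous dependence (b) holds for small $\beta>0$ as
well. For such $\beta$ the set $\T$ is robustly trapping by (T1).
\end{proof}

\begin{theorem}\label{thm:trap}
Let $G$ be a connected graph that is not a chain cascade. There is an
interconnection with graph $G$, consisting of odd polynomials, for which
system~\eqref{eqn:avg} has a trapping set contained in $\E$.
\end{theorem}

\begin{proof}
Consider first a directed cycle or a ring with a leader, on at least
three nodes. For a state in $\N$, the closed polygon through the
$\eta_i$ in cyclic order avoids the origin, and its winding number about
the origin is locally constant. Let $\setO$ be the part of $\N$ where
this number is one. Then $\setO\subset\E$, because the winding number is
one about all points near the origin and is zero about all points
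outside the convex hull. Apply Lemma~\ref{lem:weak} with $\D$ consisting
of one regular polygon of radius $\rho$. We obtain a robustly trapping
set in $\E$ that contains this polygon.

Now use Lemma~\ref{lem:graph}. In case (O1) or (O2), call the cycle or
the star the {\em core}. Give its edges the couplings just found, or
those of Theorem~\ref{thm:star}. Let $\T_0$ be the resulting robustly
trapping set of the core, and $\delta$ its margin. Give all other edges
of $G$ the coupling $\iota s$. Choose $\iota>0$ so small that, on
$\B_{2\rho}$, these edges change the vector field of the core by at most
$\delta/2$. Since $\B_{2\rho}$ is trapping, so is the nonempty set of
states in $\B_{2\rho}$ whose core part is in $\T_0$. This set lies in
$\E$, because the core alone encircles the origin.

In case (O3) let $i_1\to j$ and $i_n\to j'$ be exits, possibly with
$j=j'$. As the core take the ring on $j,i_1,\ldots,i_n$ with leader $j$,
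and let $\T_0$ and $\delta$ be as before. In $G$, give the coupling of
this ring to the edges of the path and to $i_1\to j$ and $i_n\to j'$.
Give all other edges the coupling $\iota s$, with $\iota$ as above. Apart
from these weak edges, the equations of $j,i_1,\ldots,i_n$ differ from
those of the core only in that $i_n$ is driven by $\eta_{j'}$ instead of
$\eta_j$.

Let $U$ be the set of nodes outside the component that can be reached
from it. Then $j,j'\in U$ and no edge leaves $U$, so the graph on $U$ is
connected. By (A2) and (T2), the set $\R$ of the array on $U$ has
arbitrarily small trapping neighborhoods. Choose one, $\T_U$, on which
$|\eta_j-\eta_{j'}|$ is so small that replacing $\eta_{j'}$ by $\eta_j$ in
the ring coupling of $i_n$ changes it by at most $\delta/2$ on
$\B_{2\rho}$. Let $\T$ be the set of states in $\B_{2\rho}$ whose core
part is in $\T_0$ and whose $U$-part is in $\T_U$. It is nonempty: place
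the core at the regular polygon, all of $U$ at $\eta_j$, and the other
oscillators at the origin. For $t>0$ a solution starting in $\T$ lies in
$\inte\B_{2\rho}$ and its $U$-part lies in $\inte\T_U$. Its core part thus
solves the equations of the core with error at most $\delta$, and so lies
in $\inte\T_0$. Hence $\T$ is trapping, and $\T\subset\E$.
\end{proof}

Theorems~\ref{thm:cascade} and~\ref{thm:trap}, with (T2), give the
classification.

\begin{corollary}
A connected graph is a chain cascade if and only if, for every
interconnection with that graph, every nonempty compact stable set of
system~\eqref{eqn:avg} meets $\R$.
\end{corollary}

Lemma~\ref{lem:weak} also shows that the region $\setS$ in (A2) cannot be
enlarged by any set of positive measure. This remains so when all
couplings are required to be equal, odd, and increasing.

\begin{theorem}\label{thm:basin}
Consider system~\eqref{eqn:avg} on the complete graph with $m\geq3$ nodes
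and $\gamma_{ij}(s)=\alpha s^k$, where $\alpha>0$ and $k$ is odd.
\begin{itemize}
\item[(a)] The complement of $\setS\cup(\E\cap\N)$ has measure zero. For
each compact $\D\subset\E\cap\N$ there are $\alpha$ and $k$ such that all
solutions starting in $\D$ stay in one compact subset of $\E$.
\item[(b)] Let the $\eta_i(0)$ be independent, with a common
rotation-invariant density. The infimum over $\alpha$ and $k$ of the
probability that $|\eta(t)|_\R\to0$ is $m2^{1-m}$.
\end{itemize}
\end{theorem}

\begin{proof}
If a state is in neither $\setS$ nor $\E$, then the origin is on the
boundary of the convex hull, hence on a segment joining two of the
$\eta_i$. Such a state is not in $\N$. So $\N$ is the disjoint union of
the open sets $\setS\cap\N$ and $\E\cap\N$, and $\E\cap\N$ is a union of
connected components of $\N$. The complement of $\N$ has measure zero.
Lemma~\ref{lem:weak} with $\setO=\E\cap\N$ now gives (a).

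For (b), the probability that all other phases lie within angle $\pi$
counterclockwise of the $i$th phase is $2^{1-m}$. Up to null sets these
$m$ events are disjoint and their union is $\{\eta(0)\in\setS\}$. So
$\setS$ has probability $m2^{1-m}$, a case of Wendel's formula
\cite{wendel62}. By (A2) this is a lower bound for every $\alpha$ and
$k$. Compact subsets of $\E\cap\N$ have probability arbitrarily close to
$1-m2^{1-m}$, and so by (a) the bound is the infimum.
\end{proof}

\section{Synchronization of Lienard oscillators}\label{sec:sync}

To return to array~\eqref{eqn:array} we use the standard averaging
estimate \cite[Thm.~2.8.1]{sanders07}, in a form that allows jumps and
any starting time.

\begin{lemma}\label{lem:averaging}
For each compact $\D\subset\Real^{2m}$ and all $\tau,d>0$ there are
$\omega^*,\mu>0$ with the following property. Let $\omega\geq\omega^*$
and $t_0\in\Real$. Let $\eta$ solve \eqref{eqn:avg} with
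$\eta(t_0)\in\D$, and let $x$ solve \eqref{eqn:rot} apart from finitely
many jumps in $[t_0,t_0+\tau]$. If $|x(t_0)-\eta(t_0)|$ plus the total
length of the jumps is at most $\mu$, then $|x-\eta|\leq d$ on
$[t_0,t_0+\tau]$.
\end{lemma}

\begin{proof}
All the solutions $\eta$ in question stay in one compact set. Let $L$ be
a Lipschitz constant of $g$ in its first argument on the closed
$2d$-neighborhood of that set. During one period $2\pi/\omega$ the state
$\eta$ moves by $O(1/\omega)$, so the integral of
$g(\eta(s),\omega s)-\bar g(\eta(s))$ over a period is $O(1/\omega^2)$.
Its integral over $[t_0,t]$, for $t\leq t_0+\tau$, therefore has norm at
most $C/\omega$, with $C$ independent of $t_0$ and of the solution. As
long as $|x-\eta|\leq2d$,
\[
|x(t)-\eta(t)|\leq\mu+\frac C\omega+L\int_{t_0}^t|x(s)-\eta(s)|\,ds\,.
\]
Choose $\mu$ and $\omega^*$ with $(\mu+C/\omega^*)e^{L\tau}\leq d$ and
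apply Gronwall's inequality.
\end{proof}

\begin{theorem}\label{thm:lienard}
Consider array~\eqref{eqn:array} on a connected graph $G$.
\begin{itemize}
\item[(a)] Let $G$ be a chain cascade with $\ell$ components. For every
interconnection with graph $G$, every compact $\D\subset\Real^{2m}$, and
all $\varepsilon,\delta>0$, there is $\omega^*$ with the following
property. For $\omega\geq\omega^*$ and $\xi(0)\in\D$, there are $\ell$
$\varepsilon$-kicks after which $|\xi(t)|_\R\leq\delta$ for all large $t$.
\item[(b)] Let $G$ not be a chain cascade. Then there are an
interconnection of odd polynomials with graph $G$, a compact set $\D$
with nonempty interior, and $\varepsilon,c,\omega^*>0$ with the following
property. For $\omega\geq\omega^*$, every solution that starts in $\D$ and
receives at most $m$ $\varepsilon$-kicks in each time interval of length
one satisfies
\[
\max_{i,j}|\xi_i(t)-\xi_j(t)|\geq c\qquad\mbox{for all}\ t\geq0\,.
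\]
The same conclusion holds for the sets $\D$ and the couplings of
Theorem~\ref{thm:basin}(a).
\end{itemize}
\end{theorem}

\begin{proof}
We work with system~\eqref{eqn:rot}. The rotation relating $x$ to $\xi$
preserves distances and takes $\varepsilon$-kicks to $\varepsilon$-kicks.

Part (a). Fix $\eta(0)\in\D$. By Theorem~\ref{thm:cascade} choose $\ell$
$\varepsilon$-kicks after which all $\eta_i(t)$ converge to some $\zeta$
with $|\zeta|=\rho$. Choose $\tau$, later than the last kick, so that
$|\eta_i(t)-\zeta|\leq\rho/4$ for all $i$ and all $t\geq\tau$. Apply the
same kicks to $x$ at the same times; they do not change $x-\eta$. Use
Lemma~\ref{lem:averaging} on the intervals into which the kicks divide
$[0,\tau+1]$, choosing the tolerances from the last interval backwards.
This gives a neighborhood of $\eta(0)$ such that, for $x(0)$ in it and
all large $\omega$, we have $|x-\eta|\leq\rho/4$ on $[\tau,\tau+1]$. For
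$\omega\geq2\pi$ this interval contains a multiple $t'$ of $2\pi/\omega$.
Then $\xi(t')=x(t')$, so all $\xi_i(t')$ lie in the closed disk of radius
$\rho/2$ about $\zeta$. Array~\eqref{eqn:array} is autonomous, and so (A3)
for this disk gives the conclusion for all large $\omega$. Finitely many
of the neighborhoods cover $\D$, and we take the largest of their
frequency thresholds.

Part (b). Take the interconnection and the trapping set $\T\subset\E$ of
Theorem~\ref{thm:trap}, and let $\D=\T$. Choose $d>0$ so that the closed
$d$-neighborhood of $\T$ lies in $\E$ and that of $\phi_1(\T)$ lies in
$\T$. Let $\omega^*$ and $\mu$ be given by Lemma~\ref{lem:averaging} for
$\T$, $\tau=1$, and $d$, and let $\varepsilon=\mu/m^{3/2}$. If
$x(t_0)\in\T$, then $x$ stays within $d$ of $\T$ on $[t_0,t_0+1]$ and
$x(t_0+1)\in\T$. By induction $x$ stays for all time in a fixed compact
subset of $\E$. On that set $\max_{i,j}|x_i-x_j|$ has a positive minimum
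$c$.

In the setting of Theorem~\ref{thm:basin}(a), let $\T$ and $t_1$ come
from Lemma~\ref{lem:weak}. Apply Lemma~\ref{lem:averaging} first on
$[0,t_1]$. For large $\omega$ and small $\varepsilon$ it keeps $x$ in a
fixed compact subset of $\E$ and gives $x(t_1)\in\T$. From then on the
argument above applies.
\end{proof}

\section{Conclusion}

For Lienard oscillators at high frequency, finitely many arbitrarily
small kicks can replace the semicircle condition for all
interconnections on a connected graph exactly when the graph is a chain
cascade. On the complete graph the semicircle region is, up to a null
set, the largest basin of the average array that can be guaranteed for
all couplings. Two finer questions are not settled here. We have not
shown that, on a chain cascade, the initial states that need a kick have
measure zero. And since the star uses nonmonotone dampers, the
classification for increasing dampers remains open for graphs that
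contain (O2) but neither (O1) nor (O3).

\end{document}
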